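# End-point correlations attainable by a nonnegative quadratic state penalty: sharp bounds for inertial particles on a line

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a linear stochastic system is optimally steered between two Gaussian distributions, a quadratic state penalty cannot alter the marginals, but it does alter the correlation between the initial and final states. We ask which correlations arise as the penalty ranges over all continuous positive semidefinite matrix functions, with noise and control in the same channel. For inertial particles on a line (the double integrator), the answer is given by explicit inequalities involving one entry and the determinant of a $2\times2$ matrix. They are necessary, and their strict form is sufficient outside one hyperplane. For any uniformly controllable system, every nondegenerate Gaussian coupling whose cross-covariance has positive determinant is attainable below a critical noise level and not above it. For time-invariant systems at fixed positive noise, the penalty can make the mutual information between the end points arbitrarily large if and only if the system is underactuated.

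## I. Introduction

Schrödinger's problem [1] asks how a cloud of diffusing particles most likely moved between two observed distributions. Its solution specifies the intermediate distributions, and also a joint law for the two end points, which tells which particle went where. Chen, Georgiou and Pavon solved the problem for linear dynamics and Gaussian marginals [2]. They later included a quadratic state penalty $Q(\cdot)$ [3], which for $Q\ge0$ models the loss of particles along the way [4]. The corresponding kernel for general marginals is given in [5], and the noiseless transport problem is studied in [6]. In these works the penalty is given.

The examples in [3] show how the penalty reshapes the tube of trajectories of inertial particles. Here we consider its effect on the end points. *Which joint laws of the initial and final state are produced by some $Q(\cdot)\ge0$?* Equivalently, which observed correlations can be explained by losses at a quadratic rate?

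This is an inverse optimality question in the spirit of Kalman [7], except that only the end points are observed. If a static bilinear cost may be chosen freely, Gaussian correlations can be matched by a closed formula; see [8] and, in Hilbert space, [9]. The difficulty here is that the cost must be generated by the given dynamics and a nonnegative running penalty. The closest work we know is by Abdelgalil and Georgiou, who study how transport rearranges labeled particles [10]. They prove that a controllable time-invariant system can realize any transition matrix with positive determinant by linear feedback [11]. Those results involve no noise, and the feedback is not required to be optimal for a state penalty.

Section II gives sharp bounds for inertial particles on a line. Section III treats general dynamics and the zero-noise limit, and shows in particular that the feedback in [11] can always be chosen optimal. Examples follow in Section IV.

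## II. Main results

Consider the problem

$$
\begin{gathered}
\inf_u\ \mathbb E\int_0^1\big(\|u\|^2+x'Q(t)x\big)\,dt,\\
dx=Ax\,dt+Bu\,dt+\sqrt\epsilon\,B\,dw,\qquad x(0)\sim\mathcal N(0,\Sigma_0),\quad x(1)\sim\mathcal N(0,\Sigma_1),
\end{gathered}\tag{1}
$$

with $\Sigma_0,\Sigma_1>0$. The matrices $A(\cdot),B(\cdot)$ are continuous and uniformly controllable, meaning that the reachability Gramian of every subinterval is nonsingular. A *penalty* is a continuous symmetric function $Q(\cdot)\ge0$. Let

$$
\dot X=AX+BB'P,\qquad \dot P=QX-A'P,\qquad X(0)=0,\quad P(0)=I,\tag{2}
$$

and put $Y(Q)=X(1)$ and $K(Q)=Y(Q)^{-1}$. In the notation of [3], $Y=-\Phi_{12}$, where $\Phi$ is the transition matrix over $[0,1]$ of $\begin{bmatrix}A&-BB'\\-Q&-A'\end{bmatrix}$. Invertibility is part of Lemma 2 below.

By [3, Theorem 1 and Section III], the optimal control for $\epsilon\ge0$ is $u=-B'\Pi x$, where $-\dot\Pi=A'\Pi+\Pi A-\Pi BB'\Pi+Q$ and

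$$
\Pi(0)=\tfrac\epsilon2\Sigma_0^{-1}+K\Phi_{11}-\Sigma_0^{-1/2}\Big(\tfrac{\epsilon^2}4I+\Sigma_0^{1/2}K\Sigma_1K'\Sigma_0^{1/2}\Big)^{1/2}\Sigma_0^{-1/2}.
$$

The closed-loop transition matrix is $\Phi_{11}+\Phi_{12}\Pi(0)$. Hence the correlation matrix $C=\Sigma_1^{-1/2}\,\mathbb E\{x(1)x(0)'\}\,\Sigma_0^{-1/2}$ is

$$
C=G\Big[\big(\tfrac{\epsilon^2}4I+(G'G)^{-1}\big)^{1/2}-\tfrac\epsilon2I\Big],\qquad G=\Sigma_1^{-1/2}Y\Sigma_0^{-1/2}.\tag{3}
$$

For $\epsilon>0$, a singular value decomposition shows that (3) is equivalent to $\|C\|<1$ and $(C')^{-1}-C=\epsilon G$. Thus a nondegenerate Gaussian coupling with correlation matrix $C$ is produced by $Q$ exactly when

$$
K(Q)=\epsilon H,\qquad H:=\Sigma_0^{-1/2}(I-C'C)^{-1}C'\,\Sigma_1^{-1/2}.\tag{4}
$$

Here $-H$ is the upper right block of the inverse covariance of $(x(0),x(1))$. Our task is therefore to find the range of $Q\mapsto K(Q)$, which depends on neither the marginals nor the noise.

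Inertial particles on a line correspond to

$$
A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad\text{for which}\quad K(0)=\begin{bmatrix}12&-6\\6&-2\end{bmatrix}.\tag{5}
$$

For a $2\times2$ matrix $K$ set

$$
d=\frac{\det K}{12},\qquad \kappa=-\frac{K_{22}}2,
$$

so that both equal $1$ when $Q=0$. Define the continuous nondecreasing function

$$
\ell(d)=\begin{cases}\frac12(3d-1)\sqrt d,& \frac19\le d\le1,\\[2pt] -\frac19,&0<d\le\frac19.\end{cases}
$$

**Theorem 1.** *For the system (5) and every penalty $Q$, the matrix $K(Q)$ satisfies*

$$
0<d\le1,\qquad \ell(d)\le\kappa\sqrt d\le1.\tag{6}
$$

*Conversely, every $K$ with $K_{22}\neq0$ that satisfies (6) strictly equals $K(Q)$ for a smooth penalty. In particular, (6) describes the closure of the range of $K(\cdot)$ among invertible matrices.*

We shall work with *impulsive* penalties, which consist of masses $\Delta_j\ge0$ at times $0<t_1<\dots<t_N<1$. For these, $X$ is continuous in (2) and $P$ jumps by $\Delta_jX(t_j)$. By Gronwall's inequality, $Y$ converges when a continuous penalty is replaced by its Riemann sums. It also converges, locally uniformly in the $\Delta_j$, when impulses are replaced by narrow smooth pulses.

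This yields a device for exact attainment. Let $\mathcal B$ be a closed ball of matrices with center $K_*$ and radius $R$. Suppose that $Z\mapsto Q_Z$ is a continuous family of impulsive penalties with fixed times, and that

$$
\|K(Q_Z)-Z\|<R\quad\text{for all }Z\in\mathcal B.\tag{7}
$$

Then (7) persists after smoothing. Brouwer's theorem, applied to $Z\mapsto K_*+Z-K(Q_Z)$, gives a smooth penalty with $K(Q)=K_*$.

The proof of the theorem rests on three lemmas. The first holds for general dynamics.

**Lemma 2.** *(a) If $0\le Q\le\hat Q$, then $0<\det Y(Q)\le\det Y(\hat Q)$. The same holds for impulsive penalties.*

*(b) For every penalty $Q$ and every $c\ge1$ there is a penalty $\hat Q$ with $Y(\hat Q)=cY(Q)$.*

*Proof.* Let $(X,P)$ solve (2) for $\hat Q$. Let $(\bar X,\bar P)$ solve the same differential equations for $Q$, with $\bar X(1)=0$ and $\bar P(1)=-I$. By controllability,

$$
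X'P=\int_0^t(P'BB'P+X'\hat QX)\,d\tau>0\qquad(t>0).
$$

Thus $S=PX^{-1}>0$ for $t>0$, and likewise $\bar S=-\bar P\bar X^{-1}>0$ for $t<1$. The Wronskian $\Omega=\bar X'P-\bar P'X$ equals $\bar X'(S+\bar S)X$ on $(0,1)$, and

$$
\dot\Omega=\bar X'(\hat Q-Q)X .
$$

We have $\Omega(1)=Y(\hat Q)$. Since $\Omega(0)$ does not depend on $\hat Q$, it equals $Y(Q)$. Moreover,

$$
\frac{d}{dt}\log|\det\Omega|=\operatorname{trace}\big((S+\bar S)^{-1}(\hat Q-Q)\big)\ge0 .
$$

For $Q=0$, $Y$ is the product of a Gramian and a transposed transition matrix, so its determinant is positive. This proves (a), the impulsive case following by smoothing.

For (b), take a continuous $\rho\ge0$ supported in $[\frac13,\frac23]$ with $\int\rho=\log c$, and set $\hat Q=Q+\rho(S+\bar S)$. On that interval $S$ is then determined by

$$
\dot S=-A'S-SA-SBB'S+\rho S+Q+\rho\bar S .
$$

This is a Riccati equation of filtering type with a nonnegative source, so its solution stays finite and positive. Now $\dot\Omega=\rho\,\Omega$, which gives (b). ∎

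The rest of this section concerns (5). The second lemma expresses $(\kappa,d)$ through a recursion of Kalman-filter type on the half-line.

**Lemma 3.** *The pairs $(\kappa,d)$ produced by $N$ impulses in $(0,1)$ are exactly those produced as follows by $N$ impulses in $(0,\infty)$. Start from $W(0)=0$ and $e(0)=B$. Between impulses let*

$$
\dot W=AW+WA'+BB',\qquad \dot e=Ae,\tag{8}
$$

*and at the $j$-th impulse let*

$$
W^+=(I+W\Delta_j)^{-1}W,\qquad e^+=(I+W\Delta_j)^{-1}e,\qquad d_j=\det(I+W\Delta_j)^{-1}.\tag{9}
$$

*Then $d=d_1\cdots d_N$, and $\kappa$ is the final value of the second component $e_2$ of $e$. For fixed times, the two sets of masses are related by fixed congruences.*

*Proof.* Write $\hat y=(y,\dot y)'$. A vector solution of the differential equations in (2) has the form $(\hat y,p_y)$, where $y$ is $C^1$ and piecewise cubic, $p_y=(-\dddot y,\ddot y)'$, and $p_y$ jumps by $\Delta_j\hat y(t_j)$. The two columns of $(X,P)$ start as $y_1=-t^3/6$ and $y_2=t^2/2$. In weak form, the equation is

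$$
\int y\,\phi^{(4)}dt+\sum_j\hat\phi(t_j)'\Delta_j\,\hat y(t_j)=0\quad\text{for all test functions }\phi .
$$

Put $\tau=t/(1-t)$ and $y(t)=(1-t)^3\tilde y(\tau)$, and similarly for $\phi$. Bol's identity [12] gives $\phi^{(4)}(t)=(1-t)^{-5}\tilde\phi^{(4)}(\tau)$. Hence the integral keeps its form, and each $\Delta_j$ undergoes a congruence.

Initially $\tilde y_1=-\tau^3/6$ and $\tilde y_2+3\tilde y_1=\tau^2/2$. After the last impulse, $\tilde y=y(1)(1+\tau)^3-\dot y(1)(1+\tau)^2+O(\tau)$. So the solution of (2) on the half-line ends with

$$
P=\begin{bmatrix}-6&0\\6(1+\tau)&-2\end{bmatrix}Y\begin{bmatrix}1&3\\0&1\end{bmatrix}.
$$

Therefore $d=1/\det P$ and $\kappa=(P^{-1})_{22}$. The variables $W=XP^{-1}$ and $e=(P')^{-1}B$ satisfy (8) and (9). Finally, $\det P$ is constant between impulses and is divided by $d_j$ at the $j$-th one. ∎

We again write $t$ for time on the half-line, and record three properties of the recursion.

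*Comparison.* For $t>0$,

$$
0<W(t)\le M(t):=\begin{bmatrix}t^3/3&t^2/2\\t^2/2&t\end{bmatrix},\tag{10}
$$

and $W(t)\ne M(t)$ once a nonzero impulse has occurred.

*One impulse.* Let $m=(W_{22}\,e'W^{-1}e)^{1/2}$. An impulse with factor $d_j=\delta$ gives $e_2^+=(W^{1/2}B)'R\,(W^{-1/2}e)$, where $R=(I+W^{1/2}\Delta_jW^{1/2})^{-1}$. Here $R$ can be any symmetric matrix with $0<R\le I$ and $\det R=\delta$, and in particular $R\ge\delta I$. The symmetric part of $(W^{1/2}B)(W^{-1/2}e)'$ has eigenvalues $(e_2\pm m)/2$. Hence

$$
\max e_2^+=\frac{1-\delta}2\,m+\frac{1+\delta}2\,e_2 .\tag{11}
$$

Before any impulse, $e_2=1$ and $m=2$. Applying (11) to $\pm e$, we find for a single impulse that

$$
\frac{3d-1}2\le\kappa\le\frac{3-d}2 .\tag{12}
$$

Both ends are attained by masses that depend continuously on $d$.

*Scaling.* Let $D_t=\operatorname{diag}(t^{3/2},t^{1/2})$. In the variables

$$
\bar W=D_t^{-1}WD_t^{-1},\qquad \bar e=(e_1/t,\ e_2)',\qquad \Gamma_j=D_{t_j}\Delta_jD_{t_j},
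$$

the update (9) keeps its form. The first impulse meets the state $(M(1),(1,1)')$. The motion from $t_j$ to $t_{j+1}$ depends only on $\varrho_j=t_j/t_{j+1}$:

$$
\bar W\mapsto\varrho_jE\bar WE'+M(1-\varrho_j),\qquad \bar e\mapsto E\bar e,\qquad E=\begin{bmatrix}\varrho_j&1-\varrho_j\\0&1\end{bmatrix}.\tag{13}
$$

Thus $(\kappa,d)$ is invariant under dilations of time, and it extends continuously to $\varrho_j\in[0,1]$. At $\varrho_j=1$ two impulses merge. At $\varrho_j=0$ the state is reset to $(M(1),e_2(1,1)')$, so the pairs $(\kappa,d)$ of the two groups of impulses multiply componentwise. The same limit shows that $m\to2|e_2|$ along (8) as $t\to\infty$.

The third lemma is the main step.

**Lemma 4.** *Fix $N\ge2$, $d_0>0$ and a sign. No configuration of $N$ nonzero impulses at distinct times maximizes $\pm\kappa\sqrt d$ among the configurations of $N$ impulses with $d\ge d_0$.*

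*Proof.* Suppose that one does. Absorb the sign into $e$, so that we maximize $\sqrt d$ times the final value of $e_2$. Put $T=t_N$, $r=T-t_{N-1}$ and $\delta=d_N<1$. After dilating time and multiplying $e$ by a positive constant, we may assume that just before the last impulse

$$
W=\begin{bmatrix}\alpha&\beta\\\beta&1\end{bmatrix},\qquad m=1 .
$$

*Step 1: the last impulse.* This impulse attains (11). It can be moved with $\delta$ fixed, so $T$ maximizes $m$ along the solution of (8) that leaves $t_{N-1}$, continued for all later times. At $T$ we have $\frac d{dt}m^2=1-(B'W^{-1}e)^2=0$. We can therefore write

$$
e=\sigma a,\qquad \sigma=\pm1,\qquad W^{-1}a=(\nu,1)',\qquad k:=a_2 .
$$

Since $m\to2|k|$ at infinity, $|k|\le\frac12$. The relations $k=\nu\beta+1$, $\ \nu a_1+k=1$ and $a_1=\alpha\nu+\beta$ give

$$
\nu\beta=k-1\neq0,\qquad a=(-\beta,k)',\qquad \alpha=\frac{2\beta^2}{1-k}.\tag{14}
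$$

At time $T+s$, $s\ge-r$, this solution of (8) is $(W_s,\sigma a_s)$, where

$$
W_s=\begin{bmatrix}\alpha+2\beta s+s^2+\frac{s^3}3&\beta+s+\frac{s^2}2\\ \beta+s+\frac{s^2}2&1+s\end{bmatrix},\qquad a_s=\begin{bmatrix}-\beta+ks\\k\end{bmatrix}.
$$

Let $b_s=W_sB$. The eigenvalues of $a_sb_s'+b_sa_s'$ relative to $W_s$ are $k\pm m$, and $m\le1$. With $L_s=\begin{bmatrix}1/s&0\\-1/s&1\end{bmatrix}$ for $s\ne0$, it follows that

$$
L_s\big[(1-k)W_s+a_sb_s'+b_sa_s'\big]L_s'=\begin{bmatrix}1+k-\beta+\frac{1+2k}3s&\frac{1+2k}6s\\[2pt] \frac{1+2k}6s&\beta+\frac{1-k}3s\end{bmatrix}\ge0 .\tag{15}
$$

Letting $s\to0$, and then taking $s=-r$, we obtain

$$
\beta>0,\qquad (1+2k)\,r\le3(1+k-\beta).\tag{16}
$$

Increasing $\delta$ respects the constraint $d\ge d_0$. So the derivative of $\sqrt\delta\,[(1+\sigma k)-\delta(1-\sigma k)]$ with respect to $\delta$ is nonpositive, which means that

$$
0<\theta:=\frac{1-\delta}{2\delta}\le\frac{1-2\sigma k}{1+\sigma k}.\tag{17}
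$$

*Step 2: the earlier impulses.* Vary the first $N-1$ impulses, keeping $T$ fixed and adjusting the last impulse so that it attains (11) and $d$ stays fixed. The objective is then the right-hand side $F$ of (11), with $\delta$ replaced by $d\det P(T^-)$. It is a smooth function of $(X,P)(T^-)$.

The form $\omega(z,y)=\hat z'p_y-p_z'\hat y$ is nondegenerate and is constant along any two solutions. Hence there are solutions $z_1,z_2$ on $[0,T)$ such that variations $v_1,v_2$ of the columns $y_1,y_2$ change $F$, to first order, by $-\frac\delta2\sum_i\omega(z_i,v_i)$. In particular, a small additional mass $q$ at time $t$ changes $F$ by $-\frac\delta2\operatorname{trace}(q\Lambda(t))$, where

$$
\Lambda=\tfrac12\sum_{i=1}^2(\hat y_i\hat z_i'+\hat z_i\hat y_i').
$$

Optimality of $\Delta_j$ over the semidefinite cone gives $\Lambda(t_j)\ge0$ and $\operatorname{trace}(\Delta_j\Lambda(t_j))=0$. Hence

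$$
\Delta_j\Lambda(t_j)=0\qquad(j<N).\tag{18}
$$

Consider $\psi=3\dot\Lambda_{12}-5\Lambda_{22}$. This is the Noether quantity of the projective symmetry used in Lemma 3, and we verify its properties directly. By polarization, $\Lambda$ is a signed sum of matrices $\hat u\hat u'$ with $u$ a solution. Each such term contributes

$$
3u\ddot u-2\dot u^2,\qquad 3u\dddot u-\dot u\ddot u,\qquad 2\dot u\dddot u-\ddot u^2,\qquad 0
$$

to $\psi,\dot\psi,\ddot\psi,\dddot\psi$, respectively. The jumps at $t_j$ are therefore

$$
\begin{aligned}
[\psi]&=3(\Delta_j\Lambda)_{21},\\
[\dot\psi]&=-3(\Delta_j\Lambda)_{11}-(\Delta_j\Lambda)_{22},\\
[\ddot\psi]&=-\operatorname{trace}\big(\Delta_j\dot\Lambda(t_j^+)\big)+(\Delta_j\Lambda\Delta_j)_{22}.
\end{aligned}
$$

The first two vanish by (18).

For the third, let $\mathcal H$ be the $4\times4$ generator of (2) with $Q=0$, and let $\mathcal J$ be the jump matrix at $t_j$. Delaying the impulse by $\tau$ replaces $\mathcal J$ by $\exp(-\tau\mathcal H)\,\mathcal J\exp(\tau\mathcal H)$. The matrix $\mathcal J$ preserves $\omega$, and $\sum_i\omega(z_i,\mathcal Hy_i)=\ddot\psi$. Therefore $\partial F/\partial t_j=\frac\delta2[\ddot\psi]$, and this derivative must vanish. Consequently

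$$
\operatorname{trace}\big(\Delta_j\dot\Lambda(t_j^+)\big)=0\qquad(j<N),\tag{19}
$$

and $\psi$ is a single polynomial on $[0,T)$.

Finally, adding a multiple of $y_1$ to $y_2$ changes none of $W$, $e$ and $\det P$. Hence $0=\omega(z_2,y_1)=z_2(0)$, and so

$$
\psi(0)=\tfrac32z_2(0)=0.\tag{20}
$$

*Step 3: a formula for $T$.* A small mass $q$ at time $T+s$, $-r\le s<0$, changes $W_s$ by $-W_sqW_s$ and $e$ by $-\sigma W_sqa_s$. Direct multiplication gives

$$
W_s\exp(-sA')\begin{bmatrix}\nu\\1\end{bmatrix}=a_s+g_s,\qquad g_s=\Big(\frac{s^2}2-\frac{\nu s^3}6,\ \ s-\frac{\nu s^2}2\Big)' .
$$

The first-order changes of $e_2$, $W_{22}$, $e'W^{-1}e$ and $\log\det P$ at $T^-$ are thus, respectively,

$$
-\sigma b_s'qa_s,\qquad -b_s'qb_s,\qquad g_s'qg_s-a_s'qa_s,\qquad \operatorname{trace}(W_sq).
$$

Substituting these in $F$ yields

$$
\Lambda(T+s)=(1-\sigma k)W_s+\sigma(a_sb_s'+b_sa_s')+\theta\big[(a_s+\sigma b_s)(a_s+\sigma b_s)'-g_sg_s'\big].\tag{21}
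$$

Put $\mu=1+\sigma k$. The first two terms of (21) together contribute $-2\mu-3\sigma\beta-(3-\mu)s$ to $\psi$. The bracket contributes $3(1-\sigma)\beta-2\mu^2-\mu s$, multiplied by $\theta$. By (20) the sum vanishes at $s=-T$, so

$$
T=\frac{2\mu(1+\theta\mu)+3\sigma\beta-3\theta(1-\sigma)\beta}{3-\mu+\theta\mu}.\tag{22}
$$

*Step 4: the case $\sigma=-1$.* The right-hand side of (22) is monotone in $\theta$. At the two ends of the range (17), its values are

$$
1+\frac{3(-k-\beta)}{2+k}\qquad\text{and}\qquad\frac43(1-k)-\frac{3\beta}{1-k}.
$$

Since $k\ge-\frac12$ and $\beta>0$, each of these is either less than $1$ or at most $2-2\beta$. By (10), $T\ge W_{22}=1$. Hence $1\le T\le1+\eta$, where $\eta=1-2\beta\in[0,1)$, and so $W\le M(T)\le M(1+\eta)$. By (14), $\alpha\ge\frac13(1-\eta)^2$. Therefore

$$
0\le12\det\big(M(1+\eta)-W\big)\le\eta^2(\eta^2-10\eta-7).
$$

This forces $\eta=0$. Then $T=1$, $\beta=\frac12$ and $\alpha\ge\frac13$, so $W=M(T)$. This is impossible after a nonzero impulse.

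*Step 5: the case $\sigma=1$.* Now (22) reads

$$
\big(T-2(1+k)\big)\big(2-k+\theta(1+k)\big)=3\beta-2(1-k^2).
$$

Comparing Schur complements in (10) gives $\frac{1+k}2=1-\beta^2/\alpha\le\frac T4$. Hence $3\beta\ge2(1-k^2)$, and (16) yields $(1+2k)r\le(1+2k)(1+k)$.

If $k=-\frac12$, these relations and (16) force $\beta=\frac12$, $T=1$ and $W=M(T)$, which is again impossible. Thus $r\le1+k$.

Introduce the functions $\zeta=\nu s/3$ and $h=\theta s^2\zeta$ of $s$. At $s=-r$, the bounds just obtained and (17) give

$$
0<\zeta=\frac{(1-k)r}{3\beta}\le\frac12,\qquad 0<\frac h\beta=\frac{3\theta r\zeta^2}{1-k}\le\frac{3(1-2k)}{4(1-k)}\le1 .\tag{23}
$$

We have $L_s(a_s+b_s)=(1+k+\frac s2,\ \frac s2)'$ and $L_sg_s=\frac s2(1-\zeta,\ 1-2\zeta)'$. By (15) and (21), the matrix $(n_{ij})=L_s\Lambda(T+s)L_s'$ has entries

$$
n_{12}=\Big(\frac{1+2k}6+\frac{\theta(1+k)}2\Big)s+\frac h4(3-2\zeta),\qquad n_{22}=(1-\zeta)(\beta+h).
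$$

Differentiating, and using $\dot\Lambda_{11}=2\Lambda_{12}$ for the first identity, we get

$$
s\dot n_{11}=2n_{12},\qquad s\dot n_{12}=n_{12}+\tfrac32h(1-\zeta),\qquad s\dot n_{22}=3h(1-\zeta)-\zeta(\beta+h).
$$

At $s=-r$ we have $n_{22}>0$. We also have $n_{12}<0$, because $h(3-2\zeta)\le\theta r^2\le\theta r(1+k)$. By (18), $\Delta_{N-1}$ is therefore a positive multiple of $ww'$, where $w=L_{-r}'(\xi,1)'$ and $\xi=-n_{22}/n_{12}>0$.

Since $\Lambda(t_{N-1})w=0$, the derivative of $L_s$ does not contribute to $w'\dot\Lambda w$. So at $s=-r$,

$$
s\,w'\dot\Lambda w=s\big(\xi^2\dot n_{11}+2\xi\dot n_{12}+\dot n_{22}\big)=(1+\xi)(1-\zeta)(h-2\beta)-\zeta(\beta+h).
$$

By (23) this is negative, which contradicts (19). ∎

*Proof of Theorem 1.* We begin with necessity. It suffices to treat impulsive penalties, and Lemma 2 gives $0<d\le1$.

First, the pairs $(\kappa,d)$ satisfying (6) are closed under multiplication. Let $\xi_i=\kappa_i\sqrt{d_i}\in[\ell(d_i),1]$ for $i=1,2$. Then $\xi_1\xi_2\le1$, since $|\xi_i|\le1$. If $\xi_1<0<\xi_2$, then $\xi_1\xi_2\ge\xi_1\ge\ell(d_1d_2)$, and symmetrically. If $\xi_1\xi_2\ge0$, only the case $d_1d_2>\frac13$ needs attention. There $\ell(d_1)$ and $\ell(d_2)$ are positive, and the claim follows from

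$$
\frac{3d_1-1}2\cdot\frac{3d_2-1}2-\frac{3d_1d_2-1}2=\frac34(1-d_1)(1-d_2)\ge0 .
$$

We now use induction on $N$. For $N=1$, (6) follows from (12), since $(3-d)\sqrt d\le2$. Suppose that (6) holds for fewer than $N$ impulses, but that one of its two bounds on $\kappa\sqrt d$ fails for some configuration of $N$ impulses, with $d=d_0$.

Maximize the corresponding quantity $\pm\kappa\sqrt d$ over $\varrho_j\in[0,1]$ and $\Gamma_j\ge0$, subject to $d\ge d_0$. This set is compact, because Lemma 2(a) gives $\det(I+M(1)\Gamma_j)\le1/d$. The maximizer also violates (6), because $\ell$ is nondecreasing. By the induction hypothesis and closure under multiplication, no $\Gamma_j$ vanishes and no $\varrho_j$ equals $0$ or $1$. This contradicts Lemma 4.

We turn to sufficiency. Take one impulse at the lower end of (12) with parameter $d_1$, followed by $J$ impulses at the upper end with parameter $d_2^{1/J}$. Let all $\varrho_j\to0$, and then $J\to\infty$. Locally uniformly in $(d_1,d_2)\in(\frac19,1)\times(0,1)$,

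$$
(\kappa\sqrt d,\ d)\longrightarrow(\ell(d_1),\ d_1d_2).\tag{24}
$$

The right-hand side is a homeomorphism onto the region where (6) is strict.

It remains to adjust the other two degrees of freedom of $K$. Return to the interval $[0,1]$. A mass $ww'$ at $t_0$ adds to a solution $y$, just after $t_0$, the cubic

$$
w'\hat y(t_0)\Big(\frac{w_2(t-t_0)^2}2-\frac{w_1(t-t_0)^3}6\Big).
$$

For $t_0=\tau$ and $w=(1/\tau,\ c-\frac12)'$, this replaces $(y_1,y_2)$ by $(y_1,y_2+cy_1)+O(\tau)$. For $t_0=1-\tau$ and $w=(1/\tau,\ c+\frac12)'$, it replaces $(y(1),\dot y(1))$ by $(y(1),\dot y(1)+cy(1))+O(\tau)$. As $\tau\to0$, two additional impulses therefore implement

$$
K\mapsto\begin{bmatrix}1&c_0\\0&1\end{bmatrix}K\begin{bmatrix}1&0\\c_1&1\end{bmatrix}\tag{25}
$$

for arbitrary real $c_0,c_1$. The convergence is locally uniform in $c_0,c_1$ and the other masses. The map (25) preserves $K_{22}$ and $\det K$. It adds $c_0K_{22}$ to $K_{12}$ and $c_1K_{22}$ to $K_{21}$.

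Let $K_*$ satisfy (6) strictly, with nonzero $(2,2)$ entry, and let $\mathcal B$ be a closed ball around it on which both properties hold. By (24) there is a continuous family of impulsive penalties that matches $Z_{22}$ and $\det Z$ as closely as we wish, uniformly over $Z\in\mathcal B$. Choose $c_0,c_1$, continuously in $Z$, so that (25) matches $Z_{12}$ and $Z_{21}$. The remaining entry is determined by the determinant, so it is close to $Z_{11}$. For small $\tau$ we obtain (7), and $K_*$ is attained.

Such matrices $K_*$ are dense in the set defined by (6), because $K\mapsto(\kappa,d)$ is a submersion on invertible matrices. This gives the last assertion. ∎

Combining the theorem with (4) gives the threshold on the noise under which a prescribed correlation can be produced.

**Corollary 5.** *For the system (5), consider a nondegenerate Gaussian coupling of the two marginals with $\det H>0$ and $H_{22}\ne0$. Put $\chi=-H_{22}\sqrt{3/\det H}$ and*

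$$
\epsilon_*=\sqrt{\frac{12}{\det H}}\times\begin{cases}\chi^{-1/2},&\chi\ge1,\\[2pt] \frac13\big(\chi+\sqrt{\chi^2+3}\big),&|\chi|\le1,\\[2pt] \frac13|\chi|^{-1/2},&\chi\le-1.\end{cases}
$$

*The coupling is produced by some penalty if $0<\epsilon<\epsilon_*$, and by none if $\epsilon>\epsilon_*$.*

*Proof.* For $K=\epsilon H$ we have $\sqrt d=\epsilon\sqrt{\det H/12}$ and $\kappa\sqrt d=\chi d$. Solve (6) for $\sqrt d$. ∎

## III. General dynamics and the zero-noise limit

A critical noise level exists for every uniformly controllable system, although we have no formula for it in general. We use Ballantine's theorem [13]: every real matrix with positive determinant is a product of five symmetric positive definite matrices. The idea of applying it to steering problems is from [11].

**Theorem 6.** *Let $(A(\cdot),B(\cdot))$ be continuous and uniformly controllable.*

*(a) A nondegenerate Gaussian coupling of the marginals with $\det C\le0$ is produced by no penalty. If $\det C>0$, there is $\epsilon_*\in(0,\infty)$ such that it is produced by some penalty for $0<\epsilon<\epsilon_*$, and by none for $\epsilon>\epsilon_*$.*

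*(b) For $\epsilon=0$, a linear map $x(1)=\Theta x(0)$ with $\Theta\Sigma_0\Theta'=\Sigma_1$ is optimal for some penalty if and only if $\det\Theta>0$.*

*Proof.* We first show that for every $Z$ with $\det Z>0$, some positive multiple of $Z$ equals $Y(Q)$ for a smooth penalty. After a time-varying change of coordinates we may assume $A=0$.

Let $G_j>0$ be the Gramian of $[\frac{j-1}8,\frac j8]$, and define $V_0=I$ and $V_j'=(G_jV_{j-1})^{-1}$. Place masses $\lambda V_jR_jV_j'$, with $R_j>0$, at the times $j/8$ for $j=1,\dots,7$. Then $\lambda^{-7}Y$ is a polynomial in $1/\lambda$ and the $R_j$. Its value at $1/\lambda=0$ is

$$
G_8V_7\,R_7\cdots R_1 .
$$

Take $R_1=\operatorname{diag}(1,\dots,n)$ and $R_2=I$. By Ballantine's theorem we can choose $R_3,\dots,R_7$ so that this value is $Z$.

The derivative with respect to $(R_1,R_2)$ is onto. Indeed, for symmetric $S_1,S_2$, the skew part of $S_2R_1+S_1$ has entries $\frac12(j-i)(S_2)_{ij}$, and $S_1$ supplies any symmetric part. By the implicit function theorem, for a fixed large $\lambda$ the masses can be chosen continuously so as to produce every $Y$ near $\lambda^7Z$. The device (7) then gives a smooth penalty with $Y(Q)=\lambda^7Z$.

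The sign conditions in (a) and (b) are necessary by (3) and Lemma 2(a). Now let $\det C>0$. The set of $\epsilon>0$ for which $\epsilon H$ is attainable is nonempty by what we just proved. It is closed downward by Lemma 2(b), and bounded because $\epsilon^n\det H\le\det K(0)$. This proves (a).

For (b), choose $Y(Q)$ to be a positive multiple of $\Theta$. Then $G$ in (3) is a positive multiple of the orthogonal matrix $\Sigma_1^{-1/2}\Theta\Sigma_0^{-1/2}\cdot\Sigma_0$ only when $\Sigma_0$ is scalar, so in general we choose instead $Y(Q)$ to be a positive multiple of $\Theta\Sigma_0$. With this choice, $G$ is a positive multiple of the orthogonal matrix $U=\Sigma_1^{-1/2}\Theta\Sigma_0^{1/2}$. At $\epsilon=0$, (3) gives $C=U$, and the closed-loop transition matrix is $\Sigma_1^{1/2}U\Sigma_0^{-1/2}=\Theta$. ∎

By Lemma 2(a), a penalty never increases $\det K$. It may nevertheless strengthen the dependence between the end points. Let $\mathcal I(Q)=-\frac12\log\det(I-C'C)$ be the mutual information between $x(0)$ and $x(1)$.

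**Theorem 7.** *Let $(A,B)$ be constant and controllable, with state dimension $n$, and fix $\epsilon>0$ and $\Sigma_0,\Sigma_1>0$. Then $\sup_{Q\ge0}\mathcal I(Q)=\infty$ if and only if $\operatorname{rank}B<n$.*

*Proof.* By (4), $\mathcal I(Q)$ is bounded over all penalties exactly when $\|K(Q)\|$ is.

Suppose that $\operatorname{rank}B<n$. Change coordinates so that $A=0$ and the Gramian of $[0,1]$ is $I$. Let $G_s$ be the Gramian of $[0,s]$. As $s\to0$, $G_s/s$ tends to a nonzero singular matrix, so its extreme eigenvalues satisfy $\lambda_{\max}/\lambda_{\min}\to\infty$. With corresponding orthonormal eigenvectors of $G_s$, put $w=\lambda_{\max}^{-1/2}v_{\max}+\lambda_{\min}^{-1/2}v_{\min}$, so that $w'G_sw=2$. The mass $ww'$ at time $s$ gives $Y=I+(I-G_s)ww'G_s$. Hence

$$
\|K-I\|=\frac{\|(I-G_s)w\|\,\|G_sw\|}{1+w'G_s(I-G_s)w}\ge\frac{1-\lambda_{\max}}3\sqrt{\frac{\lambda_{\max}}{\lambda_{\min}}}\longrightarrow\infty .
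$$

Smoothing the impulse preserves this conclusion.

Suppose now that $\operatorname{rank}B=n$, and normalize $BB'=I$. Let $(x,p)$ be a nonzero vector solution of the equations in (2) with $x(0)=0$. We must bound $\|p(0)\|$ by a multiple of $a=\|x(1)\|$, uniformly in $Q$.

Put $J=(A-A')/2$ and $z=\exp(-tJ)x$. Then $\dot z(0)=p(0)$ and

$$
\ddot z=(\tilde Q+V)z,
$$

where $\tilde Q\ge0$ and $V$ are the conjugates of $Q$ and $A'A+J^2$ by $\exp(tJ)$. Let $c_1=\|A'A+J^2\|$. If $\phi$ vanishes at both ends and $f=\exp(tJ)\phi$, then

$$
\int_0^1\big(\|\dot\phi\|^2+\phi'V\phi\big)dt=\int_0^1\|\dot f-Af\|^2dt\ge c_0\|\phi\|_{L^2}^2,
$$

with $c_0>0$ depending only on $A$.

Test the equation for $z$ against $\phi=(1-a/\|z\|)_+\,z$. Pointwise,

$$
\dot z'\dot\phi\ge\|\dot\phi\|^2,\qquad z'\tilde Q\phi\ge0,\qquad z'V\phi\ge\phi'V\phi-c_1a\|\phi\| .
$$

Therefore $\|\phi\|_{L^2}\le c_1a/c_0$, and so $\|z\|_{L^2}\le(1+c_1/c_0)a$.

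Finally, $z$ does not vanish on $(0,1]$, since $X(t)$ is invertible there, and $\frac{d^2}{dt^2}\|z\|\ge-c_1\|z\|$. Integrating twice gives $a\ge\|p(0)\|-c_1\|z\|_{L^2}$, which is the required bound. ∎

## IV. Examples

We use the inertial particles and the marginals $\Sigma_0=2I$, $\Sigma_1=\frac14I$ of [3].

Suppose that the particles should keep their relative places in phase space with correlation $r\in(0,1)$, that is, $C=rI$. Then $\chi=-\sqrt3$ in Corollary 5. If they should move to the opposite side of the cloud, $C=-rI$, then $\chi=\sqrt3$. The critical noise levels are

$$
\epsilon_*(rI)=\frac{\sqrt6}{3^{5/4}}\cdot\frac{1-r^2}r,\qquad \epsilon_*(-rI)=3\,\epsilon_*(rI).
$$

Reversing the cloud thus tolerates exactly three times as much noise as preserving it. For $\epsilon=1$, the supremum of the attainable $r$ is about $0.478$ in the first case and $0.767$ in the second.

Next, penalize only the position, at a single time $s\in(0,1)$, with weight $3(1-d)/\big(d\,s^3(1-s)^3\big)$, where $0<d<1$. A rank-one update gives

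$$
K=\begin{bmatrix}12&-6\\6&-2\end{bmatrix}-\frac{3(1-d)}{s(1-s)}\begin{bmatrix}1+2s\\s\end{bmatrix}\begin{bmatrix}3-2s&s-1\end{bmatrix}.
$$

For every $s$ we have $\det K=12d$ and $K_{22}=1-3d$. For $d\ge\frac19$ this impulse therefore attains the lower bound in (6). In particular, the velocity–velocity entry of $K$ changes sign at $\det K=4$, and no penalty achieves this with a larger determinant. As $s\to0$ the matrix $K$ is unbounded, so the largest canonical correlation between the end points tends to $1$ at any fixed noise level.

## V. Conclusion

For inertial particles on a line, the effect of all nonnegative quadratic penalties on the end-point law is described, up to closure, by the inequalities (6). Two degrees of freedom of $K$ can be set freely by penalties acting just after the start and just before the end. The other two obey sharp bounds. These come from a conservation law which shows that no configuration of two or more impulses at distinct finite times is a maximizer.

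For general dynamics, a positive determinant is the only requirement on a given nondegenerate Gaussian coupling when the noise is small enough. For time-invariant systems, underactuation decides whether the end-point dependence can be made arbitrarily strong.

We have not determined which points on the boundary of (6), or on the hyperplane $K_{22}=0$, are attained exactly by continuous penalties. The analogue of (6) for longer chains of integrators, and for inertial particles in several dimensions, is also left open.
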